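\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[left=1.25in,right=1.25in,top=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem*{mainthm}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lmin}{\lambda_{\mathrm{min}}}
\newcommand{\lmax}{\lambda_{\mathrm{max}}}
\newcommand{\dx}[1]{\,\mathrm{d}#1}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title[Equilibrium sampling in high dimensions]{The cost of equilibrium sampling for Christoffel least squares in high dimensions}
\author{Claude}
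\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Christoffel least squares algorithm of Narayan, Jakeman and Zhou samples from the equilibrium measure, a choice motivated by the limit of large polynomial degree. We ask how large the total degree $k$ must be, relative to the dimension $d$, for the stability factor of the algorithm to stay bounded. For the Legendre, Chebyshev, Hermite and Laguerre weights no degree is large enough: the factor is exponentially large in $d$ for every $k\geq Cd$. Among the weights $\prod_j(1-z_j^2)^\beta$ with $\beta\geq-1/2$, this happens exactly when $\beta<1/2$. For $\beta\geq1/2$ the logarithm of the factor is $(\beta+o(1))d^2/k+O(1)$ as $k/d\to\infty$. Other least-squares weights do not avoid the loss, since a bounded condition number requires a number of samples per unknown at least proportional to the same factor. On the cube, a degree-independent correction of the sampling density removes the loss for every $\beta\geq-1/2$ and all $k\geq d^2$.
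\end{abstract}

\maketitle

\section{Introduction and main results}

We study weighted least-squares approximation from random samples in the space $P_k$ of $d$-variate polynomials of total degree at most $k$. Norms are weighted by a probability density $w$. We write $N=\binom{k+d}{d}$ for the dimension of $P_k$, $\phi_\alpha$ for an orthonormal basis, and $K=\sum_\alpha\phi_\alpha^2$.

The Christoffel Least Squares (CLS) algorithm of Narayan, Jakeman and Zhou \cite{NJZ} draws $S$ samples from the equilibrium density $v$ and gives them the weights $N/K$. The stability theorem of \cite{NJZ} requires
\begin{align}\label{eq:criterion}
  \frac{S}{N\log S}\gtrsim A\triangleq\frac{1}{\lmin(\V R)},\qquad
  (R)_{\alpha,\alpha'}=\int\phi_\alpha\phi_{\alpha'}\,\frac{N}{K}\,v\dx z .
\end{align}
We call $A$ the \emph{stability factor}. In fixed dimension each entry of $\V R$ tends to that of the identity as $k\to\infty$, which suggests that $A$ is harmless at high degree. How high the degree has to be in relation to $d$ is left open in \cite[Section 4.3]{NJZ}.

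Later work showed that the density $Kw/N$, which depends on $k$, always gives stability from $O(N\log N)$ samples \cite{HD,CM}. With equilibrium samples and the weights $w/v$, the sufficient sample count is larger by the factor
\begin{align*}
  B\triangleq\sup_z\frac{K(z)w(z)}{Nv(z)}\;\geq\; A .
\end{align*}
On the cube the equilibrium measure remains attractive, because its samples can be reused when $k$ changes. There, Haji-Ali, Nobile, Tempone and Wolfers \cite{HNTW} proved $B\leq C^d$ for products of doubling weights. Much finer information on $K$ is available in fixed dimension \cite{BBW,Huang}.

We know of no earlier result that forces $A$ to grow with $d$ at high degree, and the one exact result that we know points the other way. Bos, Narayan, Levenberg and Piazzon \cite{BNLP} proved that $\V R=\V I$ for the Legendre weight on an interval, at every degree. Hence $A=1$ for all tensor-product Legendre spaces in all dimensions, although $B$ is exponential in $d$ for those spaces. In particular, a lower bound on $B$ does not show that more samples are needed.

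For total-degree spaces we obtain the following answer, which collects Theorems \ref{thm:cube} and \ref{thm:unbounded}. The constants do not depend on $d$ or $k$.

\begin{mainthm}
In \textup{(i)} and \textup{(ii)}, let $w\propto\prod_j(1-z_j^2)^\beta$ on $[-1,1]^d$ with $\beta$ fixed, and let $k\geq d$.
\begin{enumerate}
\item[(i)] If $-\frac12\leq\beta<\frac12$, then $ce^{cd}\leq A\leq B\leq Ce^{Cd}$.
\item[(ii)] If $\beta\geq\frac12$, then $ce^{cd^2/k}\leq A\leq B\leq Ce^{Cd^2/k}$, and both $\log A$ and $\log B$ equal
\begin{align*}
  \frac{d^2}{k}\left(\beta+O\big(\sqrt{d/k}\,\big)\right)+O(1).
\end{align*}
\item[(iii)] For the Gaussian weight on $\R^d$ and the exponential weight on $[0,\infty)^d$, with the sampling densities prescribed in \cite{NJZ}, $A\geq ce^{cd}$ for all $k\geq Cd$.
\end{enumerate}
\end{mainthm}

Thus, in the range $k\geq d$, the factor is bounded for $\beta\geq\frac12$ precisely when $k\gtrsim d^2$. For the three weights used in the examples of \cite{NJZ} (Legendre, Hermite and Laguerre), it stays exponential in $d$ however large $k$ becomes.

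The loss is not caused by the analysis in \cite{NJZ} or by the choice of least-squares weights. Theorem \ref{thm:weights} shows that, with probability at least $\frac12$, the CLS Gramian has condition number at least $A/2$, whatever the value of $S$. It also shows that any nonnegative weights, even weights chosen after seeing the samples, need $S\geq NA/(2\kappa)$ to reach condition number $\kappa$ with probability $\frac12$. For the Legendre weight and fixed $\kappa$ we deduce that $ce^{cd}N$ equilibrium samples are necessary at \emph{every} degree $k\geq2$ (Corollary \ref{cor:samples}).

What can be improved is the sampling measure, and on the cube this does not cost independence of the degree. Theorem \ref{thm:repair} changes each univariate Chebyshev factor by $O(1/d)$ in total variation. For the resulting product density $O(N\log N)$ samples suffice, for all $\beta\geq-\frac12$ and $k\geq d^2$, with a constant that depends only on $\beta$.

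The transition on the cube has the following cause. The ratio $Kw/(Nv)$ is governed by a product of $d$ copies of one boundary-layer profile, and this profile exceeds $1$ somewhere exactly when $\beta<\frac12$. A polynomial of total degree $k$ can spend a large multiple of the average degree $k/d$ on each of a small fraction of the coordinates. That is enough to localize all of those coordinates where the profile exceeds $1$. A tensor-product space allows no such transfer of degree. On unbounded domains the loss comes instead from the outer edge of the support of $v$.

\section{Setup}

The letters $c,C$ denote positive constants that may change from line to line. They, and the constants implied by $O$ and $\asymp$, may depend on parameters that have been declared fixed, such as $\beta$. They never depend on $d$, $k$ or $z$. Always $d,k\geq1$.

\subsection{Orthogonal polynomials}
The weight is a product $w(z)=\prod_jw_1(z_j)$ of probability densities, and $\|\cdot\|_w$ is the $L^2_w$ norm. Let $\phi_n$ be the orthonormal polynomials of $w_1$, and put $\phi_\alpha(z)=\prod_j\phi_{\alpha_j}(z_j)$. The index set is $\Lambda_k=\{\alpha\in\mathbb N_0^d:|\alpha|\leq k\}$, and $\V\phi$ is the vector $(\phi_\alpha)_{\alpha\in\Lambda_k}$. Since $N\,d!/k^d=\prod_{j\leq d}(1+j/k)$,
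\begin{align}\label{eq:N}
  \frac{N\,d!}{k^d}\leq e^{d^2/k},\qquad
  \log\frac{N\,d!}{k^d}=\frac{d^2}{2k}+O\left(1+\frac{d^3}{k^2}\right).
\end{align}

\subsection{Equilibrium measures}
Table \ref{tab:pairs} lists the pairs $(w,v)$ that we treat. On the cube, $v=\prod_jv_1(z_j)$ with $v_1(x)=1/(\pi\sqrt{1-x^2})$. We fix $\beta\geq-\frac12$ and set
\begin{align*}
  \nu\triangleq\beta+\tfrac12\geq0 .
\end{align*}
The last two sampling densities are the ones that \cite{NJZ} uses and conjectures to be scaled equilibrium densities. Our proofs use only their formulas.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llll@{}}\toprule
Family & Domain & Weight $w$ & Sampling density $v$\\\midrule
Jacobi & $[-1,1]^d$ & $\prod_j(1-z_j^2)^\beta$ & $\prod_j(1-z_j^2)^{-1/2}$\\
Hermite & $\R^d$ & $\exp(-|z|^2)$ & $(2k-|z|^2)_+^{d/2}$\\
Laguerre & $[0,\infty)^d$ & $\exp(-\sum_jz_j)$ & $(4k-\sum_jz_j)_+^{d/2}\prod_jz_j^{-1/2}$\\\bottomrule
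\end{tabular}
\medskip
\caption{Weights and sampling densities, up to normalization.}\label{tab:pairs}
\end{table}

\subsection{Discrete least-squares approximation}
Let $z^{(1)},\dots,z^{(S)}$ be independent samples from $v$. Least squares with weights $\omega\in[0,\infty)^S$ has the Gramian
\begin{align*}
  \V G_\omega=\frac1S\sum_{s=1}^S\omega_s\,\V\phi(z^{(s)})\V\phi(z^{(s)})^T .
\end{align*}
We write $\V G$ for the CLS case $\omega_s=N/K(z^{(s)})$, so that $\E\V G=\V R$. Both $\V G$ and $\V R$ have trace $N$, and
\begin{align}\label{eq:rayleigh}
  \frac1A=\min\left\{\int p^2\,\frac NK\,v\dx z\;:\;p\in P_k,\ \|p\|_w=1\right\}.
\end{align}
It follows that $1\leq A\leq B$. The condition number $\operatorname{cond}=\lmax/\lmin$ is taken to be infinite for a singular matrix. The experiments in \cite{NJZ} report $\sqrt{\operatorname{cond}\V G}$.

\section{Least squares with arbitrary weights}

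This section shows that the stability factor limits every weighting of the samples. Let
\begin{align*}
  \kappa_*\triangleq\inf_{\omega\in[0,\infty)^S}\operatorname{cond}\V G_\omega
\end{align*}
be the best condition number that the samples allow. Let $S_\kappa$ be the least $S$ for which $\Pr[\kappa_*\leq\kappa]\geq\frac12$.

\begin{theorem}\label{thm:weights}
For every sampling density $v$, every $S$ and every $\kappa>0$,
\begin{align*}
  \Pr[\operatorname{cond}\V G\leq\kappa]\leq\frac{\kappa}{A},\qquad
  \Pr[\kappa_*\leq\kappa]\leq\frac{\kappa S}{NA}.
\end{align*}
In particular, $S_\kappa\geq NA/(2\kappa)$.
\end{theorem}

\begin{proof}
As $\V G$ has trace $N$, we have $\lmax(\V G)\geq1$, and so $1/\operatorname{cond}\V G\leq\lmin(\V G)$. Next take $\omega\neq0$ and scale it so that $\lmax(\V G_\omega)=1$. Each rank-one term of $\V G_\omega$ then has norm at most $1$, which means that $\omega_s\leq S/K(z^{(s)})$. Hence $\V G_\omega\preceq(S/N)\V G$, and therefore $1/\kappa_*\leq(S/N)\lmin(\V G)$. Testing $\V G$ on a lowest eigenvector of $\V R$ gives $\E\lmin(\V G)\leq1/A$. Both claims follow from Markov's inequality.
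\end{proof}

Bounding a positive weight by the Christoffel function is a classical device from quadrature; see \cite[Section 5.3]{Huang} for a recent use in sampling. The limited benefit of optimized weights is also discussed in \cite[Appendix B]{TN}.

\section{Background}

We use one result on least squares, three classical kernel formulas, and two inequalities from probability.

\subsection{Least squares stability}
The following is a form of the stability theorem of \cite{CDL,CM}.

\begin{theorem}[{\cite[Lemma 2.1]{DC}}]\label{thm:chernoff}
Suppose that $Kw\leq BNv$, and take $\omega_s=(w/v)(z^{(s)})$. If $0<\delta<1$ and $S\geq10\,BN\log(2N/\delta)$, then $\|\V G_\omega-\V I\|\leq\frac12$ with probability at least $1-\delta$.
\end{theorem}

Together with Theorem \ref{thm:weights}, this gives
\begin{align}\label{eq:sandwich}
  \frac{AN}{2\kappa}\leq S_\kappa\leq\lceil10\,BN\log(4N)\rceil,\qquad\kappa\geq3 .
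\end{align}

\subsection{Poisson kernels}\label{sec:kernels}
For $w_1\propto(1-x^2)^\beta$, the maximum of $|\phi_n|$ on $[-1,1]$ grows at most polynomially in $n$ \cite[Section 7.32]{Szego}. For $\tau>0$ set
\begin{align*}
  M_\tau(x)\triangleq\sum_{n\geq0}e^{-n\tau}\phi_n(x)^2 .
\end{align*}
If $\nu>0$, the formula for the ultraspherical Poisson kernel (see \cite[Section 2]{MS}) reads on the diagonal
\begin{align}\label{eq:poisson}
  M_\tau(x)=(1-t^2)\,\E\left[\big((1-t)^2+4t(1-x^2)U\big)^{-\nu-1}\right],\qquad t=e^{-\tau},\quad U\sim\mathrm{Beta}(\nu,\nu).
\end{align}

For the unbounded cases we use orthonormal functions $\psi_l$. In the Hermite case they are the Hermite functions on $\R$. In the Laguerre case they live on $(0,\infty)$ and are $\psi_{2l}(x)=\sqrt{2x}\,e^{-x^2/2}L_l(x^2)$, with the convention $\psi_{2l+1}=0$. In that case $\psi_l(x)^2\leq2x$ \cite[18.14.8]{DLMF}. The Mehler and Hille--Hardy formulas \cite[18.18.27--28]{DLMF} state that
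\begin{align}\label{eq:mehler}
  \cM_\tau(x,y)\triangleq\sum_{l\geq0}e^{-l\tau}\psi_l(x)\psi_l(y)
  =\frac{J_\tau(xy)}{\sqrt{\pi(1-e^{-2\tau})}}\exp\left(-\frac{(x^2+y^2)\cosh\tau-2xy}{2\sinh\tau}\right).
\end{align}
Here $J_\tau\equiv1$ in the Hermite case, while in the Laguerre case
\begin{align*}
  J_\tau(xy)=e^{\tau/2}\,W\!\left(\frac{xy}{\sinh\tau}\right),\qquad W(u)=\sqrt{2\pi u}\,e^{-u}I_0(u).
\end{align*}
Put $\ell(u)=uW'(u)/W(u)=\frac12-u+uI_1(u)/I_0(u)$. The expansions of the Bessel functions at $0$ and $\infty$ \cite[10.25.2, 10.40.1]{DLMF} give $\ell(0)=\frac12$, $\ell(\infty)=0$ and
\begin{align}\label{eq:W}
  W(u)\asymp\min(1,\sqrt u),\qquad 1/W(u)\leq1+C/\sqrt u,\qquad|u\ell'(u)|\leq C .
\end{align}
Also $1>I_1(u)/I_0(u)\geq u/(1+\sqrt{1+u^2})>1-1/u$ by \cite{Amos}. With the two limits of $\ell$, this gives
\begin{align}\label{eq:ell}
  c\leq\tfrac12+\ell(u)\leq1,\qquad u>0 .
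\end{align}

\subsection{Sums of independent variables}
Let $Y_1,\dots,Y_d$ be independent, with variances at least $c$ and third absolute moments at most $C$. By the Berry--Esseen theorem \cite[Section XVI.5]{Feller}, the distribution function of their sum is uniformly within $O(d^{-1/2})$ of the normal one with the same mean and variance. We also use Hoeffding's inequality: an average of $d$ independent variables with values in $[0,1]$ deviates from its mean by $\eta$ or more with probability at most $2e^{-2\eta^2d}$.

\section{Asymptotics of the stability factor}

We first estimate the Christoffel function on the cube with constants that do not depend on the dimension. We then bound the stability factor on the cube and on the unbounded domains.

\subsection{The Christoffel function on the cube}
Up to an explicit factor, the ratio $M_\tau w_1/v_1$ depends on $x$ and $\tau$ only through
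\begin{align*}
  \xi_\tau(x)\triangleq\frac{1-x^2}{1-x^2+\sinh^2(\tau/2)} .
\end{align*}

\begin{lemma}\label{lem:profile}
There is a continuous function $H$ on $[0,1]$, depending only on $\beta$, such that
\begin{align}\label{eq:profile}
  \frac{M_\tau(x)w_1(x)}{v_1(x)}=\frac{e^{\nu\tau}}{2\tanh(\tau/2)}\,H(\xi_\tau(x)),\qquad|x|<1,\ \tau>0 .
\end{align}
It has the following properties.
\begin{enumerate}
\item[(a)] $H(\xi)\asymp\xi^\nu$ and $|H(\xi)-1|\leq C(1-\xi)^{3/4}$.
\item[(b)] If $\beta\geq\frac12$, then $H\leq1$.
\item[(c)] If $\beta<\frac12$, then $H(\xi)\leq1+(1-\xi)^{3/4}$, and $H(\xi_0)>1$ for some $\xi_0\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\nu=0$ we have $\phi_n(\cos\theta)^2=1+\cos2n\theta$ when $n\geq1$. Summing the geometric series gives \eqref{eq:profile} with $H(\xi)=2-\xi$, and the properties are clear.

Let $\nu>0$ and $y=4t(1-x^2)/(1-t)^2$, so that $\xi=\xi_\tau(x)=y/(1+y)$. By Euler's integral and Pfaff's transformation,
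\begin{align*}
  \E(1+yU)^{-\nu-1}={}_2F_1(\nu,\nu+1;2\nu;-y)=(1+y)^{-\nu}\,{}_2F_1(\nu,\nu-1;2\nu;\xi).
\end{align*}
Moreover $w_1/v_1=\sqrt\pi\,\Gamma(\nu+1)\Gamma(\nu+\frac12)^{-1}(1-x^2)^\nu$. So \eqref{eq:poisson} and the duplication formula give \eqref{eq:profile} with
\begin{align}\label{eq:H}
  H(\xi)=\xi^\nu F(\xi),\qquad F(\xi)=\frac{\Gamma(\nu)\Gamma(\nu+1)}{\Gamma(2\nu)}\,{}_2F_1(\nu,\nu-1;2\nu;\xi).
\end{align}
Gauss's summation formula yields $F(1)=1$. Hence
\begin{align*}
  F(\xi)=1+\sum_{n\geq1}a_n(1-\xi^n),\qquad
  a_n=\nu(1-\nu)\frac{\Gamma(n+\nu)\Gamma(n+\nu-1)}{\Gamma(n+2\nu)\,n!}.
\end{align*}
Log-convexity of $\Gamma$ gives $|a_n|\leq\nu|1-\nu|/(n(n+\nu-1))$. With $\eta=1-\xi$ we also have
\begin{align*}
  \sum_{n\geq2}\frac{1-\xi^n}{n(n-1)}=\eta\left(1+\log\frac1\eta\right).
\end{align*}
Thus $F$ is continuous on $[0,1]$ and $|F-1|\leq C\eta^{3/4}$. It is positive at both endpoints, and it is positive between them because $M_\tau>0$. This proves (a).

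If $\nu\geq1$, then all $a_n\leq0$, which proves (b). If $0<\nu<1$, then
\begin{align*}
  F(\xi)-1\leq(1-\nu)\eta+\nu(1-\nu)\eta\left(1+\log\tfrac1\eta\right)\leq\eta\left(1+\tfrac14\log\tfrac1\eta\right)\leq\eta^{3/4}.
\end{align*}
In this case $a_n>0$ and $n^2a_n\to\nu(1-\nu)$. So $(F(\xi)-1)/\eta\to\sum_nna_n=\infty$ as $\xi\to1$, and $H(\xi)\geq(1-\eta)F(\xi)>1$ for $\xi<1$ close to $1$.
\end{proof}

We pass from $M_\tau$ to $K$ by exponential tilting and normal approximation, a standard method in large deviations \cite{BR}. It requires moment bounds that are uniform up to the endpoints.

\begin{lemma}\label{lem:moments}
Fix $T\geq1$. For $x\in[-1,1]$ and $0<\tau\leq T$, let $X$ take the value $n$ with probability $e^{-n\tau}\phi_n(x)^2/M_\tau(x)$. Then $\E[\tau X]\geq c$, $\Var(\tau X)\geq c$ and $\E[(\tau X)^3]\leq C$.
\end{lemma}

\begin{proof}
For $\tau\leq1$, Lemma \ref{lem:profile}(a) gives $M_\tau(x)\asymp\tau^{-1}(1-x^2+\tau^2)^{-\nu}$. Hence $\E e^{\tau X/2}=M_{\tau/2}/M_\tau\leq C$, which bounds the third moment. Likewise there are $c_0>0$ and $C_0\geq1$ such that
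\begin{align*}
  c_0L^{-1-2\nu}\leq\E e^{-(L-1)\tau X}=M_{L\tau}/M_\tau\leq C_0/L,\qquad1\leq L\leq1/\tau .
\end{align*}
For $L_1=eC_0$, the upper bound and Jensen's inequality give $\E[\tau X]\geq2a$, where $2a=1/(L_1-1)$. Choose $L_2\geq L_1$ with $e^{-(L_2-1)a}\leq\frac12c_0L_2^{-1-2\nu}$. The lower bound then gives $\Pr[\tau X\leq a]\geq\frac12c_0L_2^{-1-2\nu}$, and the variance is at least $a^2$ times this number. This settles the range $\tau\leq1/L_2$.

On the compact set $[-1,1]\times[1/L_2,T]$ the moments are continuous in $(x,\tau)$. The mean and variance are positive there, because $\phi_0=1$ and $\phi_1,\phi_2$ have no common zero.
\end{proof}

\begin{proposition}\label{prop:K}
Fix $\varepsilon>0$, let $k\geq\varepsilon d$, and put $\Phi_z(\tau)=k\tau+\sum_j\log M_\tau(z_j)$. For all $z\in[-1,1]^d$,
\begin{align}\label{eq:K-upper}
  K(z)\leq Cd^{-1/2}e^{\Phi_z(d/k)} .
\end{align}
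There are constants $d_0$ and $0<s_-<1<s_+$ such that, if $d\geq d_0$, then also
\begin{align}\label{eq:K-lower}
  \frac1{K(z)}\leq Cd\int_{\cT}e^{-\Phi_z(\tau)}\frac{\mathrm d\tau}{\tau},\qquad\cT\triangleq[s_-d/k,\;s_+d/k].
\end{align}
\end{proposition}

\begin{proof}
Let $X_1,\dots,X_d$ be independent, with the laws of Lemma \ref{lem:moments} at $x=z_1,\dots,z_d$, and let $X$ be their sum. By the definition of $K$, for every $\tau>0$,
\begin{align}\label{eq:tilt}
  K(z)=e^{\Phi_z(\tau)}\,\E\left[e^{-\tau(k-X)}\mathbf 1_{X\leq k}\right].
\end{align}
Also $\Phi_z'=k-\E X$ and $\Phi_z''=\Var X$. Since $M_\tau\geq1$, we have $\E X_j\leq\sum_nne^{-n\tau}\|\phi_n\|_\infty^2$. So we can fix $T\geq\max(1,1/\varepsilon)$ such that $\E X_j<\varepsilon$ at $\tau=T/2$, for every value of $z_j$. For $\tau\leq T$, Lemma \ref{lem:moments} shows that $\tau X$ has mean and variance $\asymp d$ and that the Berry--Esseen theorem applies to it.

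In particular $\tau X$ lies in any given interval of length $1$ with probability at most $Cd^{-1/2}$. Splitting the expectation in \eqref{eq:tilt} into such intervals, at $\tau=d/k$, gives \eqref{eq:K-upper}.

The mean $\E X$ tends to infinity as $\tau\to0$ and is below $k$ at $\tau=T/2$. So $\E X=k$ at some $\tau_*<T/2$, and $\tau_*k=\E[\tau_*X]\asymp d$. At $\tau=\tau_*$ and for $1\leq L\leq\sqrt d$, the Berry--Esseen theorem gives
\begin{align*}
  \Pr[\,0\leq\tau_*(k-X)<L\,]\geq(cL-C)\,d^{-1/2}.
\end{align*}
Fix $L$ with $cL-C\geq1$ and let $d_0=L^2$. Then \eqref{eq:tilt} gives $K(z)\geq e^{-L}d^{-1/2}e^{\Phi_z(\tau_*)}$.

Finally, $\Phi_z'(\tau_*)=0$ and $\Phi_z''(\tau)\leq Cd/\tau^2$ for $\tau\leq T$. Hence $\Phi_z\leq\Phi_z(\tau_*)+C$ on $[\tau_*,\tau_*(1+d^{-1/2})]$. This interval has $\mathrm d\tau/\tau$-measure at least $\frac12d^{-1/2}$ and lies in $\cT$ for suitable $s_\pm$. This proves \eqref{eq:K-lower}.
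\end{proof}

\subsection{Bounded domains}
The right side of \eqref{eq:K-lower} is a mixture of product functions. This lets us test \eqref{eq:rayleigh} on product polynomials, and leads to the univariate integrals
\begin{align*}
  \cI_\tau(q)\triangleq\int_{-1}^1\frac{q(x)^2w_1(x)}{H(\xi_\tau(x))}\dx x .
\end{align*}

\begin{lemma}\label{lem:tests}
\textup{(a)} For $\tau\leq1$ we have $\cI_\tau(1)\leq1+C\tau$. If $\beta\geq\frac12$, then $\cI_\tau(1)\leq1+C\tau^{3/2}$.

\textup{(b)} Let $\beta<\frac12$ and fix $0<s_-<1<s_+$. There are $\eta,\delta\in(0,1)$ and $L,C_1\geq1$ with the following property. For every sufficiently small $\tau_0>0$, some polynomial $q$ with $\|q\|_{w_1}=1$ and $\deg q\leq L/\tau_0$ satisfies, for all $s\in[s_-,s_+]$,
\begin{align*}
  \cI_{s\tau_0}(q)\leq\begin{cases}1-\eta,&|s-1|\leq\delta,\\ C_1,&|s-1|>\delta.\end{cases}
\end{align*}
\end{lemma}

\begin{proof}
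Put $x=\cos\theta$, so that the measure $w_1\dx x$ becomes a multiple of $\sin^{2\nu}\theta\dx\theta$. By Lemma \ref{lem:profile}(a),
\begin{align}\label{eq:envelope}
  \sin^{2\nu}\theta\,/\,H(\xi_\tau)\leq C(\sin^2\theta+\tau^2)^\nu,\qquad\tau\leq1 .
\end{align}

(a) By \eqref{eq:envelope}, the set where $\sin\theta<\tau$ contributes $O(\tau^{2\nu+1})$. On its complement $\xi_\tau\geq\frac12$, so $1/H\leq1+C(\tau/\sin\theta)^{3/2}$. The integral of $\sin^{2\nu-3/2}\theta$ over the complement is $O(\tau^{-1/2})$ for every $\nu\geq0$, and it is $O(1)$ for $\nu\geq1$.

(b) As $\tau_0\to0$, we have $\xi_{s\tau_0}(\cos u\tau_0)\to u^2/(u^2+s^2/4)$ locally uniformly in $u,s>0$. Choose $u_0>0$ with $u_0^2/(u_0^2+\frac14)=\xi_0$, where $\xi_0$ comes from Lemma \ref{lem:profile}(c), and let $\theta_0=u_0\tau_0$. By continuity there are $\eta>0$ and $0<\delta<\frac12\min(1,u_0)$ such that the following holds for small $\tau_0$ on the window $|\theta-\theta_0|\leq\delta\tau_0$. The function $1/H(\xi_{s\tau_0})$ is at most $1-2\eta$ if $|s-1|\leq\delta$, and at most $C$ for all $s\in[s_-,s_+]$. It is therefore enough to find a normalized $q$ for which the complement of the window contributes at most $\eta$ to $\cI_{s\tau_0}(q)$.

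Let $L\geq1/\delta$ and $n=\lceil L/\tau_0\rceil$. Define a polynomial of degree at most $n-1$ by
\begin{align*}
  \widetilde q(\cos\theta)=f(\theta-\theta_0)+f(\theta+\theta_0),\qquad f(\theta)=\left(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\right)^2,
\end{align*}
and let $q=\widetilde q/\|\widetilde q\|_{w_1}$. The constants below do not depend on $L$. We have $\widetilde q\geq\frac12$ where $|\theta-\theta_0|\leq1/n$, so $\|\widetilde q\|_{w_1}^2\geq c\tau_0^{2\nu}/n$. On $[0,\pi]$ we have $\sin\frac{\theta+\theta_0}2\geq|\sin\frac{\theta-\theta_0}2|\geq|\theta-\theta_0|/\pi$, so $0\leq\widetilde q\leq2\pi^2n^{-2}(\theta-\theta_0)^{-2}$. Outside the window, the right side of \eqref{eq:envelope} is at most $C|\theta-\theta_0|^{2\nu}$. Since $\nu<1$, the contribution from outside the window is at most
\begin{align*}
  C\,n\tau_0^{-2\nu}\,n^{-4}\int_{\delta\tau_0}^\infty u^{2\nu-4}\dx u\leq C(n\tau_0)^{-3}\leq CL^{-3}.
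\end{align*}
A large fixed $L$ makes this at most $\eta$.
\end{proof}

\begin{theorem}\label{thm:cube}
Fix $\beta\geq-\frac12$ and $\varepsilon>0$. On the cube, the following hold for all $d$ and all $k\geq\varepsilon d$.
\begin{enumerate}
\item[(i)] If $\beta<\frac12$, then $ce^{cd}\leq A\leq B\leq Ce^{Cd}$.
\item[(ii)] If $\beta\geq\frac12$, then $ce^{cd^2/k}\leq A\leq B\leq Ce^{Cd^2/k}$. Moreover, both $\log A$ and $\log B$ equal $\beta d^2/k+O\big(1+d(d/k)^{3/2}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\tau_0=d/k\leq1/\varepsilon$.

\step{Step 1: upper bounds.}
Insert \eqref{eq:profile} in \eqref{eq:K-upper}. Using $(2\tanh(\tau/2))^{-1}\leq\tau^{-1}e^{\tau^2/12}$ and $d!\leq e\sqrt d\,(d/e)^d$, we obtain
\begin{align*}
  \frac{K(z)w(z)}{Nv(z)}\leq C\,\frac{k^d}{N\,d!}\,e^{\nu d\tau_0+d\tau_0^2/12}\prod_{j=1}^dH(\xi_{\tau_0}(z_j)).
\end{align*}
By \eqref{eq:N} and $\nu-\frac12=\beta$, this becomes
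\begin{align}\label{eq:pointwise}
  \frac{K(z)w(z)}{Nv(z)}\leq C\exp\left(\frac{\beta d^2}{k}+\frac{Cd^3}{k^2}\right)\prod_{j=1}^dH(\xi_{\tau_0}(z_j)).
\end{align}
All the upper bounds now follow from Lemma \ref{lem:profile}(b,c).

\step{Step 2: product test polynomials.}
Since $A\geq1$, we need to prove the lower bounds only for large $d$. Let $q_1,\dots,q_d$ be normalized in $L^2_{w_1}$, with $\sum_j\deg q_j\leq k$. Taking $p=\prod_jq_j(z_j)$ in \eqref{eq:rayleigh} and using \eqref{eq:K-lower},
\begin{align}\label{eq:test}
  \frac1A\leq CdN\int_{\cT}e^{-k\tau}\prod_{j=1}^d\left(\int_{-1}^1\frac{q_j^2v_1}{M_\tau}\dx x\right)\frac{\mathrm d\tau}\tau .
\end{align}
By \eqref{eq:profile} and $2\tanh(\tau/2)\leq\tau$, it follows that
\begin{align}\label{eq:test2}
  \frac1A\leq CdN\int_{\cT}\tau^{d-1}e^{-(k+\nu d)\tau}\prod_{j=1}^d\cI_\tau(q_j)\dx\tau .
\end{align}
Steps 3 and 4 treat $k\geq C_*d$, where $C_*$ is a large constant. In particular $\cT\subset(0,1]$ in those steps.

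\step{Step 3: $\beta\geq\frac12$ and $k\geq C_*d$.}
Take all $q_j=1$, apply Lemma \ref{lem:tests}(a), and extend the integral in \eqref{eq:test2} to $(0,\infty)$. With \eqref{eq:N} this gives
\begin{align*}
  \frac1A\leq Ce^{Cd\tau_0^{3/2}}\frac{N\,d!}{(k+\nu d)^d}\leq C\exp\left(-\frac{\beta d^2}k+Cd\tau_0^{3/2}\right).
\end{align*}
For large $C_*$ the exponent is at most $-\beta d^2/(2k)$. Both lower bounds in (ii) follow in this range.

\step{Step 4: $\beta<\frac12$ and $k\geq C_*d$.}
For $\tau=s\tau_0$, \eqref{eq:N} and $d^d\leq e^dd!$ give $N\tau^de^{-k\tau}\leq e^{d\tau_0}(se^{1-s})^d$. Take $q,\eta,\delta,L,C_1$ from Lemma \ref{lem:tests}(b). We have $se^{1-s}\leq1$ for all $s>0$, and there is $a>0$ such that $se^{1-s}\leq e^{-2a}$ for $|s-1|>\delta$. Fix $\sigma\in(0,1/L]$ with $C_1^\sigma\leq e^a$, and let $m=\lfloor\sigma d\rfloor$.

Choose $q_j=q$ for $j\leq m$ and $q_j=1$ for $j>m$. The total degree is at most $mL/\tau_0\leq k$. By \eqref{eq:test2} and both parts of Lemma \ref{lem:tests},
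\begin{align*}
  \frac1A\leq Cd\,e^{Cd\tau_0}\max_{s_-\leq s\leq s_+}(se^{1-s})^d\,\cI_{s\tau_0}(q)^m
  \leq Cd\,e^{Cd\tau_0}\max\left\{(1-\eta)^m,\;e^{-ad}\right\}.
\end{align*}
None of $\eta,\sigma,a,C$ depends on $\tau_0\leq1/C_*$. So $1/A\leq Ce^{-cd}$ once $C_*$ is large.

\step{Step 5: $\varepsilon d\leq k\leq C_*d$.}
We show that $A\geq ce^{cd}$ for every $\beta\geq-\frac12$. This finishes the proof, since $d^2/k\asymp d\tau_0^{3/2}\asymp d$ in this range. For $\tau,\sigma>0$, consider two probability distributions on $\mathbb N_0$:
\begin{align*}
  r_n(\tau)=e^{-n\tau}\int_{-1}^1\frac{\phi_n^2v_1}{M_\tau}\dx x,\qquad\gamma_n(\sigma)=(1-e^{-\sigma})e^{-n\sigma}.
\end{align*}

We claim that they are never equal. Suppose that $r(\tau)=\gamma(\sigma)$. The integral in $r_n$ is at least a positive number independent of $n$, because $v_1\geq cw_1$, and it grows at most polynomially. This forces $\sigma=\tau$. In terms of the probability densities $\rho_\tau=(1-e^{-\tau})M_\tau w_1$, we then have $\int\phi_n^2w_1v_1/\rho_\tau=1$ for every $n$. Averaging over $n$ with the weights $\gamma_n(\tau')$ gives $\int\rho_{\tau'}v_1/\rho_\tau=1$ for every $\tau'>0$. By \eqref{eq:profile}, $\rho_{\tau'}\to v_1$ on $(-1,1)$ as $\tau'\to0$. Fatou's lemma yields
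\begin{align*}
  \int\frac{(v_1-\rho_\tau)^2}{\rho_\tau}\dx x=\int\frac{v_1^2}{\rho_\tau}\dx x-1\leq0 .
\end{align*}
So $\rho_\tau=v_1$, and by \eqref{eq:profile} the function $H$ is constant near $0$. But $H\asymp\xi^\nu$ if $\nu>0$, and $H=2-\xi$ if $\nu=0$. This contradiction proves the claim.

Now let $\sigma=\log(1+d/k)$. In the present range, $\sigma$ and all $\tau\in\cT$ lie in a fixed compact subset of $(0,\infty)$. By the claim, continuity and compactness, there are constants $n_0$ and $\eta>0$ such that
\begin{align}\label{eq:separated}
  \max_{n\leq n_0}|r_n(\tau)-\gamma_n(\sigma)|\geq2\eta,\qquad\tau\in\cT .
\end{align}
Call $\alpha\in\Lambda_k$ \emph{typical} if, for each $n\leq n_0$, the fraction of its entries equal to $n$ is within $\eta$ of $\gamma_n(\sigma)$. Every $\alpha\in\Lambda_k$ satisfies
\begin{align*}
  \prod_j\gamma_{\alpha_j}(\sigma)\geq\frac{d^dk^k}{(k+d)^{k+d}}\geq\frac1{(k+d+1)N},
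\end{align*}
where the second inequality is the usual lower bound for a binomial coefficient. By Hoeffding's inequality, the number of atypical indices is therefore at most $2(n_0+1)(k+d+1)Ne^{-2\eta^2d}$. This is below $N/2$ for large $d$.

For each $\tau\in\cT$, \eqref{eq:separated} and Hoeffding's inequality give $\sum_{\alpha\text{ typical}}\prod_jr_{\alpha_j}(\tau)\leq2e^{-2\eta^2d}$. Apply \eqref{eq:test} with $q_j=\phi_{\alpha_j}$, use $e^{-k\tau}\leq e^{-|\alpha|\tau}$, and sum over the typical $\alpha$. We obtain
\begin{align*}
  \frac N2\cdot\frac1A\leq CdN\int_{\cT}\sum_{\alpha\text{ typical}}\prod_jr_{\alpha_j}(\tau)\frac{\mathrm d\tau}\tau\leq CdNe^{-2\eta^2d},
\end{align*}
which is the required bound.
\end{proof}

Except for the Chebyshev weight, the consequence for sample counts extends down to degree $2$.

\begin{corollary}\label{cor:samples}
Fix $\beta>-\frac12$ and $\kappa\geq3$. Let $\Delta=d$ if $\beta<\frac12$, and $\Delta=\min(d,d^2/k)$ if $\beta\geq\frac12$. For equilibrium sampling on the cube, for all $d$ and all $k\geq2$,
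\begin{align*}
  c\,e^{c\Delta}N\leq S_\kappa\leq C\,e^{C\Delta}N\log N .
\end{align*}
\end{corollary}

\begin{proof}
Let $p(z)=\frac12-\frac1d\sum_jz_j^2$. Its mean is $0$ under $v$ and $b=\frac12-\frac1{2\beta+3}>0$ under $w$, so $\|p\|_w\geq b$. Since $N\leq(k+d)^{k+d}k^{-k}d^{-d}$, we can fix $\varepsilon\in(0,1)$ such that $N\leq e^{b^2d/\kappa}$ whenever $k<\varepsilon d$. For $k\geq\varepsilon d$ the result follows from Theorem \ref{thm:cube} and \eqref{eq:sandwich}.

Let $2\leq k<\varepsilon d$, so that $\Delta=d$. The upper bound follows from \eqref{eq:sandwich} and the estimate $B\leq C^d$, which holds at every degree for products of doubling weights \cite[Proposition 3.4]{HNTW}. For the lower bound, compare the Rayleigh quotients of $\V G_\omega$ at the polynomials $p$ and $1$. For every $\omega\neq0$,
\begin{align*}
  \frac1{\operatorname{cond}\V G_\omega}\leq\frac{\sum_s\omega_s\,p(z^{(s)})^2}{\|p\|_w^2\sum_s\omega_s}\leq b^{-2}\max_sp(z^{(s)})^2 .
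\end{align*}
By Hoeffding's inequality and a union bound, $\Pr[\kappa_*\leq\kappa]\leq2Se^{-2b^2d/\kappa}$. Hence $S_\kappa\geq\frac14e^{2b^2d/\kappa}\geq\frac14e^{b^2d/\kappa}N$.
\end{proof}

The factor $\log N\leq d\log(k+1)$ is negligible next to $e^{cd}$ unless $k$ is doubly exponential in $d$.

\subsection{Unbounded domains}
Here $v$ vanishes to order $d/2$ at the outer edge of its support, while $Kw/N$ does not. We show that the layer in which $v$ is exponentially too small is wide enough to hold almost all the mass of a polynomial.

\begin{theorem}\label{thm:unbounded}
For the Hermite and Laguerre pairs of Table \ref{tab:pairs}, there are absolute constants $c,C>0$ such that $A\geq ce^{cd}$ whenever $k\geq Cd$.
\end{theorem}

\begin{proof}
Since $A\geq1$, we may assume that $d$ is large.

\step{Step 1: a common form.}
In the Hermite case put $x=z$ and $n=k$. In the Laguerre case substitute $z_j=x_j^2$ with $x_j>0$, which does not change $\V R$, and put $n=2k$. All densities now refer to $x$. Thus $w_1(x)=2xe^{-x^2}$ in the Laguerre case. With $r=|x|$ and $m=d/2$, in both cases
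\begin{align}\label{eq:common}
  Kw=\sum_{|\alpha|\leq n}\prod_j\psi_{\alpha_j}(x_j)^2,\qquad
  Nv=\frac{N\,d!}{k^d}\cdot\frac{(2n-r^2)_+^m}{2^d\pi^m\Gamma(m+1)} .
\end{align}
Define $h$ by $nh^3=d$. The hypothesis $k\geq Cd$ lets us take $h$ below any given absolute constant, and no constant below depends on $h$. Put $b\equiv1$ in the Hermite case and $b(x)=1+C\sqrt h/x$ in the Laguerre case. By \eqref{eq:W}, the constant can be chosen so that $1/J_\tau(x^2)\leq b(x)$ for $\tau\leq3h$. Note that $\int bw_1\leq1+C\sqrt h$.

\step{Step 2: a pointwise bound.}
We show that, for an absolute constant $c_2>0$,
\begin{align}\label{eq:edge}
  \frac{Nv}{Kw}\leq Ce^{C\sqrt d+d^2/k}\prod_jb(x_j)\times
  \begin{cases}e^{-c_2d},&r^2\geq2n(1-2h^2),\\1,&\text{otherwise.}\end{cases}
\end{align}
We may assume that $r^2<2n$. By \eqref{eq:mehler},
\begin{align*}
  \Psi(\tau)\triangleq\sum_j\log\cM_\tau(x_j,x_j)=-m\log\big(\pi(1-e^{-2\tau})\big)-r^2\tanh\frac\tau2+\sum_j\log J_\tau(x_j^2).
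\end{align*}
Give $\alpha\in\mathbb N_0^d$ the probability $e^{-\tau|\alpha|-\Psi(\tau)}\prod_j\psi_{\alpha_j}(x_j)^2$, and let $X=|\alpha|$. Then
\begin{align*}
  \E X=-\Psi'(\tau)=\frac{r^2}{2\cosh^2(\tau/2)}+\mu(\tau).
\end{align*}
Here $\mu=m(\coth\tau-1)$ in the Hermite case, and $\mu=\coth\tau\sum_j\big(\frac12+\ell(x_j^2/\sinh\tau)\big)-d$ in the Laguerre case. For $\tau\leq3h$, \eqref{eq:W}, \eqref{eq:ell} and $n\tau^3\leq27d$ give
\begin{align*}
  \frac{c_1d}\tau\leq\mu(\tau)\leq\frac d\tau,\qquad
  \Var X=\Psi''(\tau)\leq\frac{Cd}{\tau^2}+\frac{r^2\tau}4\leq\frac{C_1^2d}{\tau^2}.
\end{align*}

The continuous function $\E X+2C_1\sqrt d/\tau$ tends to infinity as $\tau\to0$. At $\tau=3h$, for $d\geq4C_1^2$, it is at most $n/\cosh^2(3h/2)+\frac23nh^2<n$. Fix $\tau\in(0,3h)$ at which it equals $n$. By Chebyshev's inequality, $n-4C_1\sqrt d/\tau\leq X\leq n$ with probability at least $\frac34$. Therefore
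\begin{align*}
  Kw=e^{\Psi(\tau)}\,\E\left[e^{\tau X}\mathbf 1_{X\leq n}\right]\geq\tfrac34\,e^{\Psi(\tau)+n\tau-4C_1\sqrt d}.
\end{align*}
Let $s=\tau(n-r^2/2)$. From \eqref{eq:common}, \eqref{eq:N} and $1-e^{-2\tau}\leq2\tau$ we get
\begin{align*}
  \frac{Nv}{Kw}\leq\tfrac43\,e^{4C_1\sqrt d+d^2/k}\;\frac{s^me^{-s}}{\Gamma(m+1)}\;
  \exp\left(-r^2\left(\frac\tau2-\tanh\frac\tau2\right)\right)\prod_jb(x_j).
\end{align*}
Since $s^me^{-s}\leq\int_s^\infty u^me^{-u}\dx u\leq\Gamma(m+1)$, this proves the second case of \eqref{eq:edge}. In the first case,
\begin{align*}
  \frac{c_1d}\tau\leq\mu(\tau)\leq n-n(1-2h^2)\left(1-\tfrac94h^2\right)\leq5nh^2=\frac{5d}h .
\end{align*}
So $\tau\geq c_1h/5$, and $r^2(\frac\tau2-\tanh\frac\tau2)\geq n\tau^3/30\geq c_2d$. This proves \eqref{eq:edge}.

\step{Step 3: a polynomial that lives at the edge.}
In this step $x$ is a single variable. Let $y=\sqrt{2n}$ and
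\begin{align*}
  g(x)=\frac{\cM_h(x,y)}{\sqrt{\cM_{2h}(y,y)}}=\sum_lg_l\psi_l(x),\qquad\sum_lg_l^2=1 .
\end{align*}
Write $g=f+\zeta$, where $f$ contains the terms with $l\leq n$. We estimate $\zeta$ first and then $g$.

We have $J_h(y^2)\asymp J_{2h}(y^2)\asymp1$ and $\tanh h-\tanh\frac h2=\frac h2-\frac7{24}h^3+O(h^5)$. Hence
\begin{align*}
  \sum_lg_l^2e^{(l-n)h}=e^{-nh}\frac{\cM_h(y,y)}{\cM_{2h}(y,y)}\leq Ce^{-nh+2n(\tanh h-\tanh(h/2))}\leq Ce^{-d/2}.
\end{align*}
In particular $\int\zeta^2\leq Ce^{-d/2}$, and so $\frac12\leq\int f^2\leq1$. In the Laguerre case, the Cauchy--Schwarz inequality and $\psi_l^2\leq2x$ also give $\zeta(x)^2\leq Ce^{-d/2}x/h$. We use this bound for $x<\sqrt h$, and $b\leq C$ for $x\geq\sqrt h$. In both cases we conclude that
\begin{align}\label{eq:tail1}
  \int\zeta^2b\dx x\leq Ce^{-d/2}.
\end{align}

Completing the square in \eqref{eq:mehler} shows that $g^2$ is $J_h(xy)^2/J_{2h}(y^2)$ times a normal density. Its mean is $y/\cosh h\geq y(1-h^2/2)$, and its variance is $\frac12\tanh h\leq h/2$. So the normal mass below $y(1-h^2)$ is at most $e^{-y^2h^3/4}=e^{-d/2}$. The factor $J_h(xy)^2b(x)$ is at most $C$, except in the Laguerre case for $x<\sqrt h$. There it is at most $Cy/\sqrt h$ by \eqref{eq:W}, while the normal mass of that region is at most $e^{-y^2/(2h)}$. Since $y^2/h\geq2d$, we obtain
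\begin{align}\label{eq:tail2}
  \int_{x<y(1-h^2)}g^2b\dx x\leq Ce^{-d/2}.
\end{align}

\step{Step 4: conclusion.}
In the original variables, $p=f(x_1)/\sqrt{w_1(x_1)}$ belongs to $P_k$, and $\frac12\leq\|p\|_w^2\leq1$. Write $p^2Nv/K=p^2w\cdot Nv/(Kw)$ and apply \eqref{eq:edge}. Where $x_1\geq y(1-h^2)$, the first case of \eqref{eq:edge} holds and $b(x_1)\leq C$. Elsewhere we bound the last factor in \eqref{eq:edge} by $1$, and use $f^2\leq2g^2+2\zeta^2$ with \eqref{eq:tail1} and \eqref{eq:tail2}. The variables $x_2,\dots,x_d$ contribute $(\int bw_1)^{d-1}\leq e^{Cd\sqrt h}$, and $d^2/k\leq2dh^3$. So \eqref{eq:rayleigh} gives
\begin{align*}
  \frac1A\leq Ce^{C\sqrt d+Cd\sqrt h}\left(e^{-c_2d}+e^{-d/2}\right).
\end{align*}
For $h$ below an absolute constant, this is at most $Ce^{-cd}$.
\end{proof}

\section{Examples}

\subsection{Legendre and Chebyshev weights}
The profile is $H(\xi)=2-\xi$ for Chebyshev polynomials of the first kind, and $H(\xi)=\xi$ for those of the second kind. These two families lie on opposite sides of the transition. For the first kind the sampling density equals $w$, and $A$ is exponential in $d$ nevertheless.

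For the Legendre weight, \eqref{eq:H} gives $H(\xi)=\sqrt\xi\,E(\sqrt\xi)$, where $E$ is the complete elliptic integral of the second kind as a function of the modulus. By Theorem \ref{thm:cube} and \eqref{eq:pointwise},
\begin{align*}
  ce^{cd}\leq A\leq B\leq C\Big(\max_{0\leq u\leq1}uE(u)\Big)^d,\qquad k\geq d^{3/2}.
\end{align*}
The maximum is approximately $1.055$. So the growth at high degree is exponential but slow, which is consistent with the small effect of the dimension observed in \cite{NJZ} for $d\leq6$.

\subsection{A corrected sampling density}
For $k\geq d^2$, the excess of $H$ over $1$ is concentrated in a boundary layer of equilibrium mass $O(1/d)$. Doubling the density in such a layer costs only a constant factor over all $d$ coordinates. Let
\begin{align*}
  \widehat v(z)=\prod_{j=1}^d\frac{v_1(z_j)}{Z}\left(1+\big(1+d^2(1-z_j^2)\big)^{-3/4}\right),
\end{align*}
where $Z$ normalizes each factor. This density depends on neither $k$ nor $\beta$.

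\begin{theorem}\label{thm:repair}
Fix $\beta\geq-\frac12$. For all $d$ and all $k\geq d^2$ we have $Kw\leq CN\widehat v$. Hence, for $0<\delta<1$, any $S\geq CN\log(2N/\delta)$ independent samples from $\widehat v$, with the weights $w/\widehat v$, give a Gramian of condition number at most $3$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Here $\tau_0=d/k\leq1/d$. So $\sinh(\tau_0/2)\leq1/d$ and $1-\xi_{\tau_0}(x)\leq(1+d^2(1-x^2))^{-1}$. By Lemma \ref{lem:profile}(b,c), $v\prod_jH(\xi_{\tau_0}(z_j))\leq Z^d\,\widehat v$. Moreover,
\begin{align*}
  Z=1+\frac1\pi\int_0^\pi(1+d^2\sin^2\theta)^{-3/4}\dx\theta\leq1+\frac Cd .
\end{align*}
The exponential factor in \eqref{eq:pointwise} is bounded for $k\geq d^2$, so $Kw\leq CN\widehat v$. The second statement is Theorem \ref{thm:chernoff} applied to $\widehat v$.
\end{proof}

\section{Conclusion}

The factor $1/\lmin(\V R)$ in the CLS sampling criterion is, up to a constant, a lower bound on the number of samples per unknown that any weighting needs for a bounded condition number. On the cube, for $\beta\geq-\frac12$ and $k\geq d$, we have determined the order of its logarithm up to an additive constant. The order is $d$ for $\beta<\frac12$ and $d^2/k$ for $\beta\geq\frac12$. For the Hermite and Laguerre densities the factor is at least exponential in $d$ for all $k\geq Cd$. The weak limit of the optimal densities $Kw/N$ can therefore be exponentially worse than each of them, and on the cube it can be exponentially worse than a single degree-independent product density.

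Our lower bounds concern conditioning, and they do not bound the approximation error for a particular function. We have not determined the best exponent in Theorem \ref{thm:cube}(i), and we have not proved an upper bound matching Theorem \ref{thm:unbounded}.

\end{document}
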